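# A short proof of the asymptotics of extreme geometric quantiles for regularly varying densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Stupfler (2015) described the extreme geometric quantiles of a random vector in $\mathbb{R}^d$, $d\ge 2$, whose density is regularly varying with tail index $\alpha>0$. They obtained the asymptotic direction for $\alpha\le 1$ and the asymptotic magnitude for $\alpha\le 2$, under a divergence condition at the two endpoints. We give a short, self-contained proof of these results. It rests on two exact identities, which express the direction and the magnitude through the mean and the variance of one bounded random vector. A single dominated convergence lemma then settles the interior cases and reduces the endpoints to a truncated moment. The only result we borrow from the theory of regular variation is Potter's inequality.

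**AMS Subject Classifications:** 62H05, 62G32.

**Keywords:** Geometric quantile, extreme quantile, spatial sign, multivariate regular variation.

## 1 Introduction

Consider a random vector $X$ with a probability density function $f$ on $\mathbb{R}^d$, $d\ge2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $S^{d-1}$ for the unit sphere. Following Chaudhuri (1996), the geometric quantile of $X$ with index $v$, $\|v\|<1$, is

$$q(v)=\arg\min_{z\in\mathbb{R}^d}\ \mathbb{E}(\|X-z\|-\|X\|)-\langle v,z\rangle. \tag{1}$$

The minimizer exists and is unique for every distribution that is not carried by a line, see for instance Theorem 1 in Paindaveine and Virta (2021). The quantiles $q(\lambda u)$ with $u\in S^{d-1}$ and $\lambda\uparrow1$ are called extreme.

Girard and Stupfler (2017) showed that extreme quantiles escape to infinity in the direction $u$. They found the corresponding rates, assuming a finite mean for the direction and a finite covariance matrix for the magnitude. Paindaveine and Virta (2021) extended the qualitative statement to distributions with atoms. Singha *et al.* (2023, 2026) studied sample versions, higher-order expansions under moment conditions, and moment-free bounds on $\|q(\lambda u)\|$. The exact asymptotics for regularly varying densities with infinite mean or variance are Theorems 1 and 2 of Girard and Stupfler (2015). The original proof of these two theorems is the only one we are aware of.

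That proof uses seven lemmas, together with several results of the companion paper on finite moments. It expands the direction of the quantile in an orthonormal basis and recovers the magnitude from estimates on the coordinates, which differ according to whether $\alpha<1$, $\alpha=1$ or $\alpha>1$. Each endpoint is then treated by means of a Karamata representation and a specially constructed, slowly vanishing cut-off.

The proof given here needs none of these steps, for two reasons. First, $1-\lambda^2$ is exactly the total variance of the unit vector pointing from $X$ to $q(\lambda u)$. This yields the magnitude without any rate for the direction, and the direction follows by a subtraction. Second, once its leading Taylor term is removed, the integrand at an endpoint is covered by the same lemma as in the interior cases, so that a fixed cut-off suffices.

The individual ingredients are not new. The variance identity is familiar in directional statistics (Mardia and Jupp, 2000), and Singha *et al.* (2026, Proposition 3.6) use a form of it to bound geometric quantiles from below. Subtracting a truncated Taylor term, and neglecting a squared mean against a divergent second moment, are standard devices in the theory of infinitely divisible laws and domains of attraction (Feller, 1971, Chapter XVII). Dominated convergence for regularly varying densities is also classical, see de Haan and Resnick (1987). From Girard and Stupfler (2015) we keep the first-order condition, the rescaling by $\|q(\lambda u)\|$, the leading Taylor terms and their integration in polar coordinates. Our contribution is the way these tools are combined.

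Section 2 states the results and the two identities. Section 3 works out an explicit example, and Section 4 contains the proofs.

## 2 Main results

Let $S(z)=z/\|z\|$, with $S(0)=0$. The map $z\mapsto\|X-z\|$ is 1-Lipschitz and, at any given point, almost surely differentiable. We may therefore differentiate (1) under the expectation, which gives

$$\mathbb{E}\,S(q(v)-X)=v. \tag{2}$$

From now on $u\in S^{d-1}$ is fixed and, unless stated otherwise, limits are taken as $\lambda\uparrow1$. We abbreviate

$$q=q(\lambda u),\qquad t=\|q\|,\qquad e=q/\|q\|.$$

Lemma 2 below shows that $t\to\infty$, so $e$ is well defined for $\lambda$ close to 1. For $w\in S^{d-1}$, let $\Pi_w(y)=y-\langle y,w\rangle w$. A prime denotes transposition.

We first recall the finite moment case, due to Girard and Stupfler (2017). It is not used in the proofs of the theorems, but our argument gives it in a few lines.

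**Proposition 1.**

*(i) When $\mathbb{E}\|X\|<\infty$, one has $t(e-u)\to\mathbb{E}\,\Pi_u(X)$.*

*(ii) When $X$ has a finite covariance matrix $M$, one has $t^2(1-\lambda)\to\frac12(\operatorname{tr}M-u'Mu)$.*

Heavy tails are described by the following condition (Cai *et al.*, 2011; Girard and Stupfler, 2015).

$(M_\alpha)$ The density $f$ is continuous outside a bounded set. For some positive function $Q$ and some function $V$, regularly varying at infinity with index $-\alpha<0$, the functions

$$f_r(y):=\frac{r^df(ry)}{V(r)}$$

converge to $Q(y)$ as $r\to\infty$, for each $y\neq0$ and uniformly on $S^{d-1}$.

Girard and Stupfler (2015) also assume that $\|y\|^df(y)$ is locally bounded, which we shall not need. Only the values of $V$ near infinity matter, so we take $V$ positive and locally bounded on $[1,\infty)$.

**Theorem 1** (Girard and Stupfler, 2015). *Assume $(M_\alpha)$.*

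*(i) For $0<\alpha<1$,*

$$\frac{e-u}{V(t)}\to\int_{\mathbb{R}^d}\frac{\Pi_u(y)}{\|y-u\|}\,Q(y)\,dy.$$

*(ii) For $0<\alpha<2$,*

$$\frac{1-\lambda}{V(t)}\to\int_{\mathbb{R}^d}\left(1+\frac{\langle y-u,u\rangle}{\|y-u\|}\right)Q(y)\,dy.$$

*In each case the integral converges absolutely.*

At the endpoints, the normalization involves

$$L(r)=r^\alpha V(r)\qquad\text{and}\qquad\mathcal{L}(T)=\int_1^TL(r)\,\frac{dr}{r}.$$

Given a symmetric positive definite $d\times d$ matrix $\Sigma$, let $E_\Sigma=\{x: x'\Sigma^{-1}x=1\}$. Equip this ellipsoid with the measure $\mu_\Sigma(A)=(\det\Sigma)^{1/2}\sigma(\Sigma^{-1/2}A)$, where $\sigma$ is the surface measure of $S^{d-1}$. Polar coordinates for $\Sigma^{-1/2}x$ show that, for integrable $h$,

$$\int_{\mathbb{R}^d}h(x)\,dx=\int_0^\infty\int_{E_\Sigma}h(rw)\,\mu_\Sigma(dw)\,r^{d-1}dr. \tag{3}$$

**Theorem 2** (Girard and Stupfler, 2015). *Assume $(M_\alpha)$ and that $\mathcal{L}(T)\to\infty$ as $T\to\infty$. Let $\Sigma$ be any symmetric positive definite $d\times d$ matrix.*

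*(i) For $\alpha=1$,*

$$\frac{t}{\mathcal{L}(t)}\,(e-u)\to\int_{E_\Sigma}\Pi_u(w)\,Q(w)\,\mu_\Sigma(dw).$$

*(ii) For $\alpha=2$,*

$$\frac{t^2}{\mathcal{L}(t)}\,(1-\lambda)\to\frac12\int_{E_\Sigma}\langle\Pi_u(w),w\rangle\,Q(w)\,\mu_\Sigma(dw).$$

All these limits will be read off from the first two moments of the random vector

$$D=e-S(q-X).$$

By (2), $S(q-X)$ is almost surely a unit vector and has mean $\lambda u$. Its total variance is therefore $1-\lambda^2$. Since $e$ is deterministic, computing the mean and the total variance of $D$ gives

$$e-u=\mathbb{E}D-(1-\lambda)u, \tag{4}$$

$$1-\lambda^2=\mathbb{E}\|D\|^2-\|\mathbb{E}D\|^2. \tag{5}$$

## 3 An illustration

The following example, which plays no role in the proofs, shows the passage from Theorem 1 to Theorem 2 in closed form. Take $d=3$ and let $X$ be spherically symmetric with $\mathbb{P}(\|X\|>r)=r^{-\alpha}$ for $r\ge1$. Then $(M_\alpha)$ holds with $V(r)=r^{-\alpha}$ and $Q(y)=\alpha\|y\|^{-3-\alpha}/(4\pi)$, and $e=u$ by symmetry.

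If $W$ is uniform on $S^2$, then $\langle W,u\rangle$ is uniform on $[-1,1]$. Hence $\mathbb{E}\|tu-rW\|$ equals $t+r^2/(3t)$ for $r\le t$, and $r+t^2/(3r)$ for $r\ge t$. Differentiating in $t$ and using (2), we find for $t\ge1$

$$1-\lambda=\int_1^t\frac{r^2}{3t^2}\,\frac{\alpha\,dr}{r^{1+\alpha}}+\int_t^\infty\left(1-\frac{2t}{3r}\right)\frac{\alpha\,dr}{r^{1+\alpha}}
=\begin{cases}\dfrac{2\,t^{-\alpha}}{(2-\alpha)(1+\alpha)}-\dfrac{\alpha\,t^{-2}}{3(2-\alpha)}&\text{if }\alpha\ne2,\\[3mm]\dfrac{2\log t}{3t^2}+\dfrac{5}{9t^2}&\text{if }\alpha=2.\end{cases}$$

For $\alpha<2$, the limit in Theorem 1(ii) is thus $2/[(2-\alpha)(1+\alpha)]$. For $\alpha=2$, we have $\mathcal{L}(t)=\log t$, and $2/3$ is the constant given by Theorem 2(ii). The next term is then exactly of order $V(t)$, which is the size of the remainder discarded in Paragraph 4.4.

## 4 Proofs

Paragraph 4.1 makes no assumption on the tail of $X$. Paragraph 4.2 draws two consequences of $(M_\alpha)$, and the results of Section 2 are deduced in Paragraphs 4.3 to 4.5. The letter $C$ stands for finite constants that do not depend on $\lambda$, $r$, $w$ or $y$.

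### 4.1 Preliminary results

For $w\in S^{d-1}$ and $y\in\mathbb{R}^d$, put $K_w(y)=w-S(w-y)$, so that

$$D=K_e(X/t).$$

For each $y\ne u$, the map $w\mapsto K_w(y)$ is continuous at $u$. The first lemma lists the other properties of this kernel that we need. Its first inequality is a case of the inequality of Massera and Schäffer (1958).

**Lemma 1.** *Let $w\in S^{d-1}$. For $y\neq w$,*

$$\frac12\|K_w(y)\|^2=1+\frac{\langle y-w,w\rangle}{\|y-w\|}\qquad\text{and}\qquad K_w(y)-\frac12\|K_w(y)\|^2w=\frac{\Pi_w(y)}{\|y-w\|}. \tag{6}$$

*For all $y$,*

$$\|K_w(y)\|\le2\min(1,\|y\|)\qquad\text{and}\qquad\|K_w(y)-\Pi_w(y)\|\le4\|y\|^2. \tag{7}$$

**Proof of Lemma 1.** The bounds (7) are clear for $y=w$. Otherwise, write $w-y=\rho s$ with $\rho>0$ and $\|s\|=1$, and let $K=K_w(y)=w-s$. Then

$$\tfrac12\|K\|^2=1-\langle s,w\rangle=\langle K,w\rangle\qquad\text{and}\qquad\Pi_w(K)=\Pi_w(y)/\rho,$$

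which is (6). Moreover,

$$K=y+(\rho-1)s\qquad\text{and}\qquad K-\Pi_w(y)=\tfrac12\|K\|^2w+(1-\rho)\Pi_w(K).$$

Since $\|K\|\le2$ and $|\rho-1|\le\|y\|$, these two equalities give the two bounds in turn. ■

The second lemma reduces the magnitude of the quantile to the second moment of $D$. Part (i) is due to Girard and Stupfler (2017).

**Lemma 2.**

*(i) One has $t\to\infty$ and $e\to u$.*

*(ii) Let $a=a(\lambda)>0$ satisfy $t^2a\to\infty$. If $\mathbb{E}\|D\|^2/(2a)\to c<\infty$, then $(1-\lambda)/a\to c$.*

**Proof of Lemma 2.** (i) The function $F(z)=\mathbb{E}\,S(z-X)$ is continuous, by dominated convergence. Since $X$ is not carried by a line, the unit vector $S(z-X)$ is not almost surely constant, so $\|F(z)\|<1$. Thus $\|F\|$ stays away from 1 on compact sets, and $\|F(q)\|=\lambda\to1$ forces $t\to\infty$. By (7), $\|\mathbb{E}D\|\le2\,\mathbb{E}\min(1,\|X\|/t)\to0$, and (4) gives $e\to u$.

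(ii) Fix $A>0$. Using (7) on $\{\|X\|\le A\}$ and the Cauchy–Schwarz inequality on its complement,

$$\|\mathbb{E}D\|\le\frac{2A}{t}+\left(\mathbb{P}(\|X\|>A)\,\mathbb{E}\|D\|^2\right)^{1/2}.$$

Hence $\limsup\|\mathbb{E}D\|^2/a\le2c\,\mathbb{P}(\|X\|>A)$. As $A$ is arbitrary, $\|\mathbb{E}D\|^2/a\to0$, and (5) yields $(1-\lambda)(1+\lambda)/a\to2c$. ■

### 4.2 Auxiliary results on regularly varying densities

Potter's inequality (Bingham *et al.*, 1987, Theorem 1.5.6) states that, if $V$ is regularly varying with index $-\alpha$ and $\delta>0$, there is $R\ge1$ such that

$$\frac{V(rs)}{V(r)}\le2s^{-\alpha}\max(s^\delta,s^{-\delta})\qquad\text{whenever }r\ge R\text{ and }rs\ge R.$$

Taking $s=R/r$ and $\delta$ small shows that $r^kV(r)\to\infty$ as $r\to\infty$, for every $k>\alpha$.

Under $(M_\alpha)$, the functions $f_r$ are eventually continuous on $S^{d-1}$ and converge uniformly there, so they are uniformly bounded on $S^{d-1}$ for large $r$. Increasing $R$ if necessary, we obtain

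$$f_r(y)=\|y\|^{-d}\,\frac{V(r\|y\|)}{V(r)}\,f_{r\|y\|}\!\left(\frac{y}{\|y\|}\right)\le C\|y\|^{-d-\alpha}\max(\|y\|^\delta,\|y\|^{-\delta}) \tag{8}$$

whenever $r\ge R$ and $r\|y\|\ge R$. The next lemma will be applied once for each of the four limits in Theorems 1 and 2.

**Lemma 3.** *Assume $(M_\alpha)$ and let $k>\alpha$. Let $g_w$, $w\in S^{d-1}$, be real- or vector-valued Borel functions on $\mathbb{R}^d$ with $\|g_w(y)\|\le C\min(1,\|y\|^k)$. Suppose that $g_w(y)\to g_u(y)$ as $w\to u$, for each $y\ne u$. Then $g_uQ$ is integrable and*

$$\frac{\mathbb{E}\,g_e(X/t)}{V(t)}\to\int_{\mathbb{R}^d}g_u(y)\,Q(y)\,dy.$$

**Proof of Lemma 3.** Choose $0<\delta<\min(\alpha,k-\alpha)$ and $R$ as in (8). The event $\{\|X\|<R\}$ contributes at most $C(R/t)^k=\mathrm{o}(V(t))$ to the expectation. On its complement, the substitution $x=ty$ gives

$$\frac{\mathbb{E}\,g_e(X/t)}{V(t)}=\int_{\mathbb{R}^d}g_e(y)\,f_t(y)\,\mathbf{1}_{\{\|y\|\ge R/t\}}\,dy+\mathrm{o}(1).$$

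By Lemma 2(i) and $(M_\alpha)$, the integrand tends to $g_u(y)Q(y)$ for $y\notin\{0,u\}$. By (8), once $t\ge R$, its norm is at most $C\|y\|^{-d+(k-\alpha-\delta)}$ for $\|y\|\le1$ and at most $C\|y\|^{-d-(\alpha-\delta)}$ for $\|y\|>1$. This bound is integrable, so dominated convergence applies. ■

For the endpoints we also need truncated moments. Let $\chi$ be the indicator function of the solid ellipsoid $\{x:x'\Sigma^{-1}x\le1\}$.

**Lemma 4.** *Assume $(M_\alpha)$ and that $\mathcal{L}$ tends to infinity. Let $h$ be a continuous vector- or matrix-valued function on $\mathbb{R}^d$ with $h(rx)=r^\alpha h(x)$ for all $r>0$. Then, as $T\to\infty$,*

$$\frac{L(T)}{\mathcal{L}(T)}\to0\qquad\text{and}\qquad\frac{\mathbb{E}[h(X)\chi(X/T)]}{\mathcal{L}(T)}\to\int_{E_\Sigma}h\,Q\,d\mu_\Sigma.$$

**Proof of Lemma 4.** Since $L(Ts)/L(T)\to1$ for each $s>0$, Fatou's lemma gives

$$\frac{\mathcal{L}(T)}{L(T)}=\int_{1/T}^1\frac{L(Ts)}{L(T)}\,\frac{ds}{s}\to\infty.$$

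By (8), there is $r_0\ge1$ such that the functions $f_r$, $r\ge r_0$, are uniformly bounded on $E_\Sigma$. Hence $\varphi(r)=\int_{E_\Sigma}hf_r\,d\mu_\Sigma$ is bounded on $[r_0,\infty)$ and tends to $\int_{E_\Sigma}hQ\,d\mu_\Sigma$ as $r\to\infty$. By (3), for $T\ge r_0$,

$$\mathbb{E}[h(X)\chi(X/T)]=\mathbb{E}[h(X)\chi(X/r_0)]+\int_{r_0}^T\varphi(r)L(r)\,\frac{dr}{r}.$$

The first term on the right is a finite constant. The second integrates $\varphi$ against a positive weight of total mass $\mathcal{L}(T)-\mathcal{L}(r_0)\to\infty$. After division by $\mathcal{L}(T)$, the sum therefore has the same limit as $\varphi$. ■

### 4.3 Proof of Theorem 1

We begin with the magnitude.

(ii) By (7), Lemma 3 applies to $g_w=\frac12\|K_w\|^2$ with $k=2$:

$$\frac{\mathbb{E}\|D\|^2}{2V(t)}\to\int_{\mathbb{R}^d}\frac12\|K_u(y)\|^2\,Q(y)\,dy.$$

Since $t^2V(t)\to\infty$, Lemma 2(ii) shows that $(1-\lambda)/V(t)$ has the same limit. By the first identity in (6), this is the required integral.

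(i) By (7), Lemma 3 applies to $g_w=K_w$ with $k=1$. Together with (4) and part (ii), it gives

$$\frac{e-u}{V(t)}=\frac{\mathbb{E}D}{V(t)}-\frac{1-\lambda}{V(t)}\,u\to\int_{\mathbb{R}^d}\left(K_u(y)-\frac12\|K_u(y)\|^2u\right)Q(y)\,dy.$$

The second identity in (6) finishes the proof. ■

### 4.4 Proof of Theorem 2

Subtracting the truncated leading term gains one power of $\|y\|$ at the origin:

$$\big\|K_w(y)-\Pi_w(y)\chi(y)\big\|\le C\min(1,\|y\|^2), \tag{9}$$

$$\big|\,\|K_w(y)\|^2-\|\Pi_w(y)\|^2\chi(y)\big|\le C\min(1,\|y\|^3). \tag{10}$$

Indeed, both left-hand sides are uniformly bounded because $\chi$ has bounded support. Near the origin $\chi=1$, and (7) bounds them by $4\|y\|^2$ and $4\|y\|^2\cdot3\|y\|$ respectively.

(i) Let $\alpha=1$. Lemma 3 with $k=2$, applied to the difference in (9), gives

$$\mathbb{E}D=t^{-1}\,\Pi_e\big(\mathbb{E}[X\chi(X/t)]\big)+\mathrm{O}(V(t)).$$

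Also $1-\lambda=\mathrm{O}(V(t))$, by Theorem 1(ii). Using (4), the convergence $e\to u$ and Lemma 4 with $h(x)=x$, we get

$$\frac{t\,(e-u)}{\mathcal{L}(t)}=\Pi_e\!\left(\frac{\mathbb{E}[X\chi(X/t)]}{\mathcal{L}(t)}\right)+\mathrm{O}\!\left(\frac{L(t)}{\mathcal{L}(t)}\right)\to\int_{E_\Sigma}\Pi_u(w)\,Q(w)\,\mu_\Sigma(dw).$$

(ii) Let $\alpha=2$. Lemma 3 with $k=3$, applied to the difference in (10), gives

$$\mathbb{E}\|D\|^2=t^{-2}\,\mathbb{E}\big[\|\Pi_e(X)\|^2\chi(X/t)\big]+\mathrm{O}(V(t)).$$

Viewing $\Pi_e$ as a matrix, we have $\|\Pi_e(x)\|^2=\langle\Pi_e(x),x\rangle=\operatorname{tr}(\Pi_e\,xx')$. Lemma 4 with $h(x)=xx'$ then yields

$$\frac{t^2\,\mathbb{E}\|D\|^2}{\mathcal{L}(t)}=\operatorname{tr}\!\left(\Pi_e\,\frac{\mathbb{E}[XX'\chi(X/t)]}{\mathcal{L}(t)}\right)+\mathrm{O}\!\left(\frac{L(t)}{\mathcal{L}(t)}\right)\to\int_{E_\Sigma}\langle\Pi_u(w),w\rangle\,Q(w)\,\mu_\Sigma(dw).$$

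It remains to apply Lemma 2(ii) with $a=\mathcal{L}(t)/t^2$, for which $t^2a=\mathcal{L}(t)\to\infty$. ■

### 4.5 Proof of Proposition 1

By (7) and Lemma 2(i), $\|tD\|\le2\|X\|$ and $tD\to\Pi_u(X)$ pointwise.

(i) Dominated convergence gives $t\,\mathbb{E}D\to\mathbb{E}\,\Pi_u(X)$. By (5) and (7),

$$0\le t(1-\lambda)\le t\,\mathbb{E}\|D\|^2\le4\,\mathbb{E}\big[\|X\|\min(1,\|X\|/t)\big]\to0,$$

and the claim follows from (4).

(ii) By (5) and dominated convergence,

$$t^2(1-\lambda^2)\to\mathbb{E}\|\Pi_u(X)\|^2-\|\mathbb{E}\,\Pi_u(X)\|^2=\operatorname{tr}M-u'Mu.$$

Dividing by $1+\lambda$ gives the result. ■
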